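\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Regret Analysis of Progressive Coordinate Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, elementary proof is given of the $O(T^{1-p}\log^p T)$ regret bound of Salgia, Zhao, and Vakili for progressive coordinate minimization. Queries are grouped by their position within an iteration, which reduces the analysis to two geometric series and a counting bound. The proof allows a wider range of precision schedules, and for $p<1$ it removes the logarithmic factor under open-loop termination. The original argument relies on assumptions that its statement omits: a product domain and, for $p<1$, two properties of the termination rule. We make these precise and show that the bound is false if any one of them is dropped.
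\end{abstract}

\section{Introduction}

\subsection{Stochastic Convex Optimization}

In online stochastic convex optimization, a learner seeks the minimizer $\x^*$ of an unknown function $f(\x)=\E_\xi[F(\x;\xi)]$ on a set $\cX\subset\mathbb{R}^d$. It queries points $\x_1,\x_2,\dots$, observes a noisy partial gradient at each, and pays the loss there. Since $\x_t$ is chosen before the sample $\xi_t$ is drawn, the regret over a horizon $T$ is
\[
R(T)=\E\sum_{t=1}^T\big(f(\x_t)-f(\x^*)\big).
\]

\subsection{From One Coordinate to Many}

Progressive coordinate minimization (PCM), due to Salgia, Zhao, and Vakili~\cite{SZV}, builds a $d$-dimensional algorithm from a one-dimensional routine. Its $k$-th iteration runs the routine along a random coordinate until precision $\epsilon_0\gamma^k$ is reached. Theorem~1 of~\cite{SZV} asserts that a routine with error rate $s^{-p}$ after $s$ queries then yields regret $O(T^{1-p}\log^pT)$.

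The proof in~\cite{SZV} estimates the cost of each iteration as a function of its random length, and adds these costs over a random number of iterations. We sum in the other order. We fix $s$ and ask what the $s$-th queries of all iterations cost together.

\subsection{Main Results}

The resulting proof, given in full in Sec.~\ref{sec:main}, uses one lemma and quotes no result from the optimization literature. It dispenses with the proximal Polyak--{\L}ojasiewicz inequality, the iteration-dependent exponents $p_k$, Wald's identity, and the fractional and logarithmic moments of stopping times used in~\cite{SZV}. For $p=1$ it does not need the number of iterations at all. The admissible range of $\gamma$ grows from $[\sqrt\rho,1)$ to $(\rho,1)$, where $\rho$ is the contraction factor of exact coordinate minimization.

The statement in~\cite{SZV} cannot be proved literally, for two reasons. First, the domain must be a product, as its proof tacitly assumes. With that understood, we prove the case $p=1$ as stated. Second, for $p<1$, an order-optimal termination rule can produce linear regret. The original proof avoids this by applying the rate $s^{-p}$ conditionally on the stopping time and by treating iterations as long on every objective. We prove the case $p<1$ under precise forms of these two assumptions, and show in Sec.~\ref{sec:rules} that neither can be omitted. Both hold automatically for open-loop rules, for which we obtain the sharper bound $O(T^{1-p})$.

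\subsection{Related Work}

The only earlier proof we know of is in Appendix~A of~\cite{SZV}. We keep its split of the regret into two terms and its induction on the errors of the iterates.

Linear convergence of randomized coordinate methods is well established~\cite{Nesterov,RT,KNS}, and~\cite{SZV} obtains it from the proximal Polyak--{\L}ojasiewicz inequality of~\cite{KNS}. We instead compare with a point on the segment toward $\x^*$. This device is taken from Richt\'arik and Tak\'a\v{c}~\cite{RT}; see also~\cite{NesterovComposite}. Recursions with inexact coordinate updates are studied in~\cite{TRG}, and inner problems solved by stochastic approximation in~\cite{LSPS}.

Geometric sums over epochs are familiar from the doubling trick and from~\cite{HK}. The difference between guarantees at fixed times and at stopping times, which underlies our second counterexample, is studied for first-order methods in~\cite{FJWY}.

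\section{Problem Formulation}

\subsection{The Objective Function and the Noise}

Let $\cX=\cX_1\times\dots\times\cX_d$ be a product of compact intervals.\footnote{The proof of Lemma~2 in~\cite{SZV} uses this when it merges $d$ coordinate-wise minimizations into one. General convex domains are not possible: on the diagonal of $[0,1]^2$ no coordinate move is feasible, so PCM never leaves its initial point.} The class $\cF_{\alpha,\beta}$, with $0<\alpha\le\beta$, consists of the functions $f=\psi+\phi$ in which $\phi(\x)=\sum_i\phi_i(x_i)$ is convex and $\psi$ is $\alpha$-strongly convex and $\beta$-smooth. Thus
\begin{equation}\label{eq:curv}
\frac\alpha2\|\y-\x\|^2\le\psi(\y)-\psi(\x)-\ip{\nabla\psi(\x),\y-\x}\le\frac\beta2\|\y-\x\|^2
\qquad(\x,\y\in\cX).
\end{equation}
Being finite and convex on a box, $f$ is bounded. As in~\cite{SZV}, minima are assumed to be attained and the samples $\xi_t$ are i.i.d. Their distribution matters only through the guarantees below.

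\subsection{Consistency and Efficiency Measures}

Let $h$ be a restriction of $f$ to one coordinate, the others being fixed. A routine $\upsilon$ started at $y_1$ queries points $y_1,y_2,\dots$, with errors $\Delta_s=h(y_s)-\min h$. From the definitions in~\cite{SZV} we need only the upper bounds, which are
\begin{align}
\E[\Delta_s]&\le A\,s^{-p} &&\text{for a \emph{$p$-consistent} routine, } 0<p<1,\label{eq:cons}\\
\E[\Delta_s]&\le A\,\Delta_1^\lambda\,s^{-1} &&\text{for an \emph{efficient} routine.}\label{eq:eff}
\end{align}
The constants $A,\lambda>0$ are independent of $h$, $y_1$, and $s\ge1$. Following~\cite{SZV}, the case $p=1$ means an efficient routine. Since $f$ is bounded, we may enlarge $A$ and assume $\lambda\le1$.

\section{Progressive Coordinate Minimization}

\subsection{The General Structure of PCM}

The algorithm $\Upsilon(\{\epsilon_k\},\upsilon,\tau)$ starts from a possibly random point $\x^{(0)}\in\cX$. Iteration $k=1,2,\dots$ proceeds as follows.
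\begin{enumerate}
\item Draw $i_k$ uniformly from $\{1,\dots,d\}$. Let $h_k$ be the restriction of $f$ to coordinate $i_k$ through $\x^{(k-1)}$.
\item Run $\upsilon$ afresh on $h_k$, from the current point, until the stopping time $\tau_k=\tau(\epsilon_k)\ge1$.
\item Let $\x^{(k)}$ be the last point queried.
\end{enumerate}
Iteration $k$ ends at time $t_k=\tau_1+\dots+\tau_k$, with $t_0=0$. For the analysis we let the algorithm run forever and charge only its first $T$ queries.

\subsection{Requirements on the Termination Rule}

An \emph{order-optimal} rule~\cite[Definition~1]{SZV} satisfies, for some constant $B$ and all $h$, $y_1$, and $0<\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:rule}
\E[\Delta_{\tau(\epsilon)}]\le\epsilon,\qquad \E[\tau(\epsilon)]\le B\epsilon^{-1/p}.
\end{equation}
For $p=1$ nothing more is needed. For $p<1$ we use the following notion.

\begin{definition}\label{def:regular}
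A rule $\tau$ is \emph{regular} if there are constants $A,b,q>0$ such that, for all $h$, $y_1$, $s\ge1$, and $0<\epsilon\le\epsilon_0$,
\begin{align}
\E\big[\Delta_s\1\{\tau(\epsilon)\ge s\}\big]&\le As^{-p}\,\Prob(\tau(\epsilon)\ge s),\tag{C1}\label{C1}\\
\Prob\big(\tau(\epsilon)\ge b\epsilon^{-q}\big)&\ge b.\tag{C2}\label{C2}
\end{align}
\end{definition}

Each condition corresponds to a step in Appendix~A of~\cite{SZV}. The bound on $R_1$ there applies~\eqref{eq:cons} conditionally on the exact value of $\tau(\epsilon)$, whereas~\eqref{C1} conditions only on the run not having stopped. The proof of Lemma~1 there takes $\E[\tau(\epsilon)]=\Omega(1/\epsilon)$ on the objective at hand, and then replaces the lengths of completed iterations by their means. Condition~\eqref{C2} allows any positive exponent but asks for the lower bound with constant probability. A lower bound on the mean does not suffice, by Proposition~\ref{prop:counter}(a).

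\section{The Optimal Precision Control}\label{sec:main}

Write $\rho=1-\alpha/(d\beta)$ and $\epsilon_k=\epsilon_0\gamma^k$.

\begin{theorem}\label{thm:main}
Let $\upsilon$ be $p$-consistent, $p\in(0,1]$, and let $\tau$ be order optimal. If $p<1$, let $\tau$ be regular. Then for every $f\in\cF_{\alpha,\beta}$, $\epsilon_0>0$, and $\gamma\in(\rho,1)$, the algorithm $\Upsilon(\{\epsilon_0\gamma^k\},\upsilon,\tau)$ satisfies
\[
R(T)=O(T^{1-p}\log^pT).
\]
\end{theorem}

The range $(\rho,1)$ contains every positive $\gamma$ allowed in~\cite{SZV}.

The $s$-th query of iteration $k$ costs $\Delta_{k,s}+D_k$. Here $\Delta_{k,s}$ is its error on $h_k$ (set to zero for $s>\tau_k$), and $D_k=\min h_k-f(\x^*)\ge0$. The indicator that this query is made within the horizon is
\[
I_{k,s}=\1\{\tau_k\ge s\}\,\1\{t_{k-1}+s\le T\}.
\]
Hence
\[
R(T)=\underbrace{\sum_{s=1}^T\sum_{k\ge1}\E[\Delta_{k,s}I_{k,s}]}_{R_1}
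+\underbrace{\sum_{s=1}^T\sum_{k\ge1}\E[D_kI_{k,s}]}_{R_2}.
\]
Let $\cH_k$ be the history before iteration $k$, together with $i_k$. It determines $h_k$, $D_k$, $\Delta_{k,1}$, and $t_{k-1}$. Given $\cH_k$, iteration $k$ is a fresh run of $\upsilon$, so all the guarantees above hold conditionally on $\cH_k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following lemma, proved at the end of this section.

\begin{lemma}\label{lem:decay}
There is a constant $M$ such that $\delta_k:=\E[f(\x^{(k)})]-f(\x^*)\le M\epsilon_k$ for all $k\ge0$.
\end{lemma}

Let $S_T=\sum_{s=1}^Ts^{-p}$, which is $O(\log T)$ for $p=1$ and $O(T^{1-p})$ for $p<1$.

\medskip\noindent\emph{The term $R_2$.}
Since $\min h_k\le f(\x^{(k)})$, we have $\E[D_k]\le M\epsilon_k$. By~\eqref{eq:rule},
\[
\E\Big[\sum_{s}I_{k,s}\,\Big|\,\cH_k\Big]\le\min\{T,B\epsilon_k^{-1/p}\}\le2\sum_{s=1}^T\1\{s\le B\epsilon_k^{-1/p}\},
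\]
where the last step is $a\le2\lfloor a\rfloor$ for $a\ge1$. Summing over $k$ first gives a geometric series:
\begin{equation}\label{eq:R2}
R_2\le2M\sum_{s=1}^T\ \sum_{k:\,\epsilon_k\le(B/s)^p}\epsilon_k\le\frac{2MB^p}{1-\gamma}\,S_T.
\end{equation}

\medskip\noindent\emph{The term $R_1$ for $p=1$.}
Since $\Delta_{k,1}\le f(\x^{(k-1)})-f(\x^*)$ and $\lambda\le1$, concavity gives $\E[\Delta_{k,1}^\lambda]\le(M\epsilon_{k-1})^\lambda$. By~\eqref{eq:eff}, the sum over $k$ is again geometric:
\[
R_1\le\sum_{s=1}^T\frac As\sum_{k\ge1}(M\epsilon_{k-1})^\lambda=\frac{A(M\epsilon_0)^\lambda}{1-\gamma^\lambda}\,S_T.
\]

\medskip\noindent\emph{The term $R_1$ for $p<1$.}
Let $K_s=\sum_kI_{k,s}$ count the iterations that make at least $s$ queries within the horizon. Then $K_s\le\min\{K_1,T/s\}$. Only the first $m=O(\log T)$ indices $k$ have $b\epsilon_k^{-q}<T$. By~\eqref{C2}, each later iteration exhausts the horizon with conditional probability at least $b$. Thus $\Prob(K_1>m+j)\le(1-b)^j$ for $j\ge0$, and $\E[K_1]\le L:=m+1/b$. Condition~\eqref{C1} gives $\E[\Delta_{k,s}I_{k,s}]\le As^{-p}\,\E[I_{k,s}]$, so
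\begin{equation}\label{eq:R1}
R_1\le A\sum_{s=1}^Ts^{-p}\,\E[K_s]\le A\int_0^\infty s^{-p}\min\{L,T/s\}\,ds=\frac{A\,T^{1-p}L^p}{p(1-p)}.
\end{equation}
Since $L=O(\log T)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Fix $\x\in\cX$, and put $\bu=\x^*-\x$ and $\theta=\alpha/\beta\le1$. With $\e_i$ the $i$-th unit vector, each point $\x+\theta u_i\e_i$ lies in $\cX$. The upper bound in~\eqref{eq:curv} and the convexity of $\phi_i$ give
\begin{align*}
\sum_{i=1}^d\big[f(\x+\theta u_i\e_i)-f(\x)\big]
&\le\sum_{i=1}^d\Big[\theta u_i\nabla_i\psi(\x)+\frac{\beta\theta^2}{2}u_i^2+\theta\big(\phi_i(x_i^*)-\phi_i(x_i)\big)\Big]\\
&=\theta\Big[\ip{\nabla\psi(\x),\bu}+\frac\alpha2\|\bu\|^2+\phi(\x^*)-\phi(\x)\Big]\\
&\le\theta\big[f(\x^*)-f(\x)\big],
\end{align*}
where the last step is the lower bound in~\eqref{eq:curv}. The minimum along coordinate $i$ is at most $f(\x+\theta u_i\e_i)$. Taking $\x=\x^{(k-1)}$ and averaging over $i_k$ therefore gives $\E[D_k]\le\rho\delta_{k-1}$. By~\eqref{eq:rule}, $\delta_k\le\rho\delta_{k-1}+\epsilon_k$, that is,
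\[
\frac{\delta_k}{\epsilon_k}\le\frac\rho\gamma\cdot\frac{\delta_{k-1}}{\epsilon_{k-1}}+1.
\]
The claim follows by induction with $M=\max\{\delta_0/\epsilon_0,\ \gamma/(\gamma-\rho)\}$.
\end{proof}

\section{Termination Rules}\label{sec:rules}

This section examines regularity for $p<1$. It is not used in the proof above.

\subsection{Open-Loop Rules}

A rule is \emph{open-loop} if $\tau(\epsilon)$ is a number depending only on $\epsilon$. Order optimality in the sense of~\cite{SZV} then means $\tau(\epsilon)=\Theta(\epsilon^{-1/p})$, together with the precision guarantee. Every $p$-consistent routine has such a rule, namely $\tau(\epsilon)=\lceil(A/\epsilon)^{1/p}\rceil$.

\begin{corollary}
For $p<1$, every open-loop order-optimal rule is regular, and with such a rule the bound of Theorem~\ref{thm:main} improves to $O(T^{1-p})$.
\end{corollary}

\begin{proof}
Condition~\eqref{C1} follows from~\eqref{eq:cons}, and~\eqref{C2} holds with $q=1/p$. An iteration $k\ge2$ counted by $K_s$ has $\tau_k\ge s$ and $\tau_{k-1}<T$. As $\tau_k=\Theta(\gamma^{-k/p})$, this gives $K_s=O(1+\log(T/s))$. Now apply~\eqref{eq:R2}, the first inequality of~\eqref{eq:R1}, and $\int_0^Ts^{-p}(1+\log(T/s))\,ds=O(T^{1-p})$.
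\end{proof}

\subsection{Closed-Loop Rules}

For rules that depend on the run, neither part of Definition~\ref{def:regular} can be dropped.

\begin{proposition}\label{prop:counter}
For every $p\in(0,1)$ there are a $p$-consistent routine, an objective $f_0$, and two order-optimal rules such that, for all $\epsilon_0>0$ and $\gamma\in(0,1)$:
\begin{enumerate}
\item[(a)] The first rule satisfies~\eqref{C1} and has $\E[\tau(\epsilon)]=\Theta(\epsilon^{-1/p})$ on every objective, yet $R(T)=\Omega(T)$ on $f_0$.
\item[(b)] The second rule satisfies~\eqref{C2}, yet $R(T)=\Omega(T^{1-p}\log T)$ on $f_0$.
\end{enumerate}
\end{proposition}

The first rule usually stops at once on an easy objective, so PCM keeps paying for the routine's opening queries. The second prolongs exactly those runs that are going badly. The proof is in Appendix~A.

\section{Discussions}

\paragraph{Without the Conditional Rate}
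For $p<1$, the bound~\eqref{eq:cons} alone gives $\E[\Delta_{k,s}I_{k,s}]\le As^{-p}\,\E[I_{k,1}]$, and hence $R_1\le AS_T\,\E[K_1]$. Every order-optimal rule satisfying~\eqref{C2} therefore has regret $O(T^{1-p}\log T)$. Proposition~\ref{prop:counter}(b) shows that this is tight.

\paragraph{Blocks and Heavy-Tailed Noise}
The proof never uses that the sets $\cX_i$ are one-dimensional, except to know that $f$ is bounded. It thus applies to bounded objectives on products of compact convex blocks, with $d$ the number of blocks. It also applies under heavy-tailed noise whenever the routine and its rule meet the stated guarantees.

\section*{Appendix A: Proof of Proposition~\ref{prop:counter}}

Take $d=1$ and $\cX=[0,1]$. Consider the objectives in $\cF_{1,1}$ whose (sub)gradients are at most $4$ in absolute value, observed with noise at most $1$ in absolute value. (A gradient bound keeps the worst-case error finite, and~\cite{SZV} imposes one for both of its routines.) All errors are then at most $4$. Let $f_0(x)=3x+x^2/2$. The lower bounds below carry over to any dimension with the objective $\sum_if_0(x_i)$.

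\subsection*{The Routine}

After $y_1$, the routine queries a uniformly random $y_2\in[0,1]$, and then $y_3=0$. Call the run \emph{certified} if the gradient observed at $y_3$ exceeds $1$. In that case the true subgradient is positive, so $0$ is the minimizer. Every run on $f_0$ is certified.
\begin{itemize}
\item A certified run queries $y_4=0$. It draws an independent integer $N$ with $\Prob(N\ge s)=s^{-p}$ for $s\ge1$, and queries $y_s=\1\{s\le N\}$ for $s\ge5$.
\item An uncertified run queries $y_4=1$, and then runs projected SGD from $0$ with step sizes $1/j$.
\end{itemize}
The query $y_4$ reveals which case holds, so both rules below are stopping times of the query sequence.

For a $1$-strongly convex objective and stochastic subgradients with second moment at most $G^2$, the $j$-th iterate of this SGD has expected error at most $17G^2(1+\log j)/j$ for $j>1$~\cite[Theorem~1]{SZ}. Here $G=5$ and $p<1$. Hence there is a constant $A\ge4$ such that, for every objective,
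\begin{equation}\label{eq:prefix}
\E[\Delta_s\mid y_1,\dots,y_4]\le As^{-p}\qquad(s\ge1).
\end{equation}
On $f_0$ we have $\E[\Delta_s]=\frac72s^{-p}$ for $s\ge5$. The worst-case error is thus $\Theta(s^{-p})$, and the routine is $p$-consistent in the two-sided sense of~\cite{SZV}.

Put $n=n(\epsilon)=\max\{5,\lceil(A/\epsilon)^{1/p}\rceil\}$ and $n_k=n(\epsilon_k)=\Theta(\gamma^{-k/p})$. Both rules stop an uncertified run at time $n$, where its expected error is at most $\epsilon$ by~\eqref{eq:prefix}.

\subsection*{The First Rule}

Stop a certified run at time $4$ if $y_2>1/n$, and at time $n^2$ otherwise. Since $y_2$ is independent of certification, $n\le\E[\tau]\le n+4$ on every objective. The time $\tau$ is a function of $y_1,\dots,y_4$, so~\eqref{eq:prefix} gives~\eqref{C1}. It also gives $\E[\Delta_\tau]\le\epsilon$, because either $\tau\ge n$, or $\tau=4$ and $\Delta_4=0$. The rule is therefore order optimal.

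On $f_0$, the first $k-1$ iterations all have length $4$ with probability at least
\[
c=\prod_{j\ge1}(1-1/n_j)>0.
\]
If this happens and $k\le T/4$, the second query of iteration $k$ falls within the horizon. That query is uniform and independent of the past, so its expected cost is $\int_0^1f_0>1$. Hence $R(T)\ge c\lfloor T/4\rfloor$.

\subsection*{The Second Rule}

Let $\bar n=\lceil n^{1/(1-p)}\rceil$. Stop a certified run at the first $s\ge n$ with $y_s=0$, or at $\bar n$ if that comes sooner. Every run has $\tau\ge n$, which gives~\eqref{C2}. A certified run has $\tau\le n+\min\{N,\bar n\}$, so
\[
n\le\E[\tau]\le n+\sum_{s=1}^{\bar n}s^{-p}=O(n).
\]
A certified run ends away from the minimizer only if $N\ge n$, so its expected final error is at most $4n^{-p}\le\epsilon$. This rule is also order optimal.

Run PCM on $f_0$. Since $n_k$ grows geometrically, $\E[t_{k-1}]\le Cn_k$ for some constant $C$. Consider the $\Theta(\log T)$ indices $k$ with
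\[
T^{1-p}\le n_k\le T/(4C).
\]
For each of them, Markov's inequality gives $\Prob(t_{k-1}\le T/2)\ge1/2$, and the cap $\bar n$ is at least $T$. On the event $t_{k-1}\le T/2$, iteration $k$ therefore queries the point $1$, within the horizon, at every position $5\le s\le\min\{N,T/2\}$. Its draw of $N$ is independent of the past, so its expected cost is at least
\[
\frac12\cdot\frac72\sum_{5\le s\le T/2}s^{-p}=\Omega(T^{1-p}).
\]
Summing over these indices gives $R(T)=\Omega(T^{1-p}\log T)$. \qed

\end{document}
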